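# The shape of the process noise in recursive least squares: sharp error growth and radius of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Recursive least-squares algorithms of the extended Kalman type add a matrix $Q_t$ to the covariance at each step and may inflate the result by a factor $1+\alpha$. It is asked whether the shape of $Q_t$ matters. Let $Q_t$ range over a compact set of positive-definite matrices and let $0\le\alpha\le1$. The largest amplification of the initial error by the linearized algorithm, over all regressors and all such sequences $\{Q_t\}$, is proved to be of exact order $\min\{t+1,1/\alpha\}^{(1-c)/2}$. Neither excitation nor a covariance bound is assumed. The exponent $c$ equals 1 exactly when the matrices are proportional. For the set $\epsilon I\le Q\le\kappa\epsilon I$ and at least two parameters, it is $2\sqrt\kappa/(1+\kappa)$. For exactly two parameters and any set, it is determined by the diameter of the set in Hilbert's projective metric. Without inflation, every periodic sequence of matrices that are not all proportional makes the Kalman filter diverge on some noise-free linear data with bounded regressors. As an application, the worst-case radius of convergence on exact data is found, up to a constant factor, for nonlinear models with a Lipschitz Jacobian and a covariance below a given large bound.

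**Keywords** Nonlinear least squares · Extended Kalman filter · Covariance inflation · Extremal norms · Hilbert's projective metric

## 1 Introduction

The extended Kalman filter (EKF) can be used as an incremental method for nonlinear least squares [1]. Alessandri, Cuneo, Pagnan, and Sanguineti [2] studied a modified EKF (MEKF), in which a matrix $Q_t$ is added to the covariance and the sum is multiplied by $1+\alpha$. They chose $Q_t=\epsilon I$ and remarked that this is a matter of simplicity, since their analysis needs only positive definiteness. That analysis assumes $p_{\min}I\le P_t\le p_{\max}I$, and it multiplies the squared initial error by $p_{\max}/p_{\min}$.

We ask whether the isotropic choice is really just a convenience. The question is relevant whenever $Q_t$ is scheduled or estimated on line [3]. The answer is negative. For a linear model and exact data, a fixed $Q_t$ keeps the error within a constant multiple of its initial value, whatever the regressors. If $\alpha=0$ and $Q_t$ alternates between $\mathrm{diag}(9,1)$ and $\mathrm{diag}(1,9)$, the error can grow like $t^\nu$ for any $\nu<1/5$.

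We determine the worst-case growth for every compact set of positive-definite matrices. It is governed by one exponent, which also fixes the worst-case radius of convergence for nonlinear models.

Bounds on the covariance are a standard hypothesis in the analysis of the EKF [4–6]. Such a bound is also assumed in the stability theorem of Lai and Bernstein for generalized recursive least squares [7, Theorem 2]. Its failure under poor excitation is studied in [8]. For time-invariant linear problems, it is known that the mean may converge while the covariance diverges [9], and asymptotic stability of the filter has recently been characterized [10]. Contraction of Riccati equations is treated in [11, 12]. For $\alpha=0$ and $\epsilon I\le Q_t\le\kappa\epsilon I$, multiplying the usual one-step contraction bounds shows that the Lyapunov function of the linear filter decays at least like $t^{-1/\kappa}$. We prove that the true worst-case rate is $t^{-2\sqrt\kappa/(1+\kappa)}$. To our knowledge, neither this rate nor the divergence described above has been established before.

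Our main tools are the Hamiltonian form of the Riccati equation (see [11]) and Barabanov's extremal norms [13, 14]. A sharp exponent depending on an ellipticity ratio has a precedent in the regularity theorem of Piccinini and Spagnolo [15].

Section 2 contains the matching upper and lower bounds. The exponent is evaluated in Sect. 3, where periodic sequences are also treated. Nonlinear models are the subject of Sect. 4, and Sect. 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Statement and analysis of the problem

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a symmetric positive-definite matrix $S$, we let $\|v\|_S=(v^TSv)^{1/2}$. Inequalities between symmetric matrices refer to their quadratic forms. If $N$ is a norm, $\partial N(z)$ is the set of vectors $\ell$ such that $\ell^Tz=N(z)$ and $\ell^Ty\le N(y)$ for all $y$.

A model $\gamma(w,x)$, with parameter $w\in\mathbb R^n$ and any number of outputs, is fitted to data $(x_t,y_t)$ as follows.

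**MEKF Algorithm** For $t=0,1,\dots$, let $H_t$ be the Jacobian of $\gamma(\cdot,x_t)$ at $\hat w_t$, and set

$$\hat w_{t+1}=\hat w_t+K_t[y_t-\gamma(\hat w_t,x_t)],\qquad K_t=P_tH_t^T(H_tP_tH_t^T+R_t)^{-1},\tag{1}$$

$$P_{t+1}=(1+\alpha)(P_t-K_tH_tP_t+Q_t).\tag{2}$$

**Assumption 1** The matrices $P_0$ and $R_t$ are symmetric positive definite, and $0\le\alpha\le1$. Each $Q_t$ belongs to a compact set $\mathcal Q$ of symmetric positive-definite matrices.

We fix positive numbers with $q_{\min}I\le Q\le q_{\max}I$ on $\mathcal Q$. The algorithm of [2] has $\mathcal Q=\{\epsilon I\}$, and the ordinary EKF has $\alpha=0$. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\mathcal Q$ and $P_0$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Let

$$A_t=I-K_tH_t,\qquad \Phi_t=A_{t-1}\cdots A_0,\qquad\Phi_0=I.$$

If the model is linear in $w$ and $y_t=\gamma(w^*,x_t)$, the error $e_t=w^*-\hat w_t$ equals $\Phi_te_0$. For a nonlinear model, $\Phi_te_0$ is the linear part of the error.

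**Problem** Find the largest possible size of $\|\Phi_t\|$ over all sequences $\{H_t\}$, $\{R_t\}$, and $\{Q_t\}\subset\mathcal Q$.

The answer involves an auxiliary system in continuous time.

**Definition 1** Let $\mathcal U$ be the convex hull of the matrices $U$ such that $UQU^T\le Q$ for some $Q\in\mathcal Q$. Let $\mu$ be the infimum of the numbers $\nu$ for which every solution of $\dot z(s)\in\mathcal Uz(s)$ is $O(\exp(\nu s))$ as $s\to\infty$. The *exponent* of $\mathcal Q$ is $c=1/\mu$.

The set $\mathcal U$ is compact and contains $I$, so $0<c\le1$. The condition $UQU^T\le Q$ means $\|Q^{-1/2}UQ^{1/2}\|\le1$. Hence

$$\max_{U\in\mathcal U}\ell^TUz=\max_{Q\in\mathcal Q}\|\ell\|_Q\|z\|_{Q^{-1}}.\tag{3}$$

As is customary for exponential data weighting [16], we remove the inflation by rescaling. Put

$$\lambda=\frac1{1+\alpha},\qquad \bar P_t=\lambda^tP_t,\qquad M_t=\lambda^{-t}H_t^TR_t^{-1}H_t,\qquad \tau_t=1+\sum_{s=0}^{t-1}\lambda^s.$$

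Then $A_t=(I+\bar P_tM_t)^{-1}$ and $\bar P_{t+1}=A_t\bar P_t+\lambda^tQ_t\le\bar P_t+\lambda^tQ_t$. With the convention $1/0=\infty$, it follows that

$$\|\bar P_t\|\lesssim\tau_t,\qquad \tau_t\asymp\min\{t+1,1/\alpha\},\qquad \tau_t\ge t\lambda^t.\tag{4}$$

We shall work with the Hamiltonian system

$$v_{t+1}=v_t+M_tz_t,\qquad z_{t+1}=z_t+\lambda^tQ_tv_{t+1}.\tag{5}$$

By Lemma 1 in the Appendix, a solution with $z_0=P_0v_0$ satisfies

$$z_t=\bar P_tv_t,\qquad \Phi_t^Tv_t=v_0.\tag{6}$$

Any increment $u=v_{t+1}-v_t$ with $u^Tz_t>0$ can be produced by a scalar measurement. It suffices to take

$$R_t=r,\qquad H_t=\Big(\frac{r\lambda^t}{u^Tz_t}\Big)^{1/2}u^T.\tag{7}$$

**Theorem 1** *Suppose that Assumption 1 holds.*

*(i) For all sequences $\{H_t\}$, $\{R_t\}$, $\{Q_t\}$ and all $t$,*

$$\|\bar P_t^{-1/2}\Phi_tP_0^{1/2}\|^2\lesssim\tau_t^{-c},\qquad \|\Phi_t\|^2\lesssim\tau_t^{1-c}.$$

*(ii) Given $h,r>0$, there is $C'>0$, depending only on $\mathcal Q,P_0,h,r$, with the following property. For every $\alpha\in[0,1]$ and $e_0\ne0$ there are matrices $Q_t\in\mathcal Q$ and row vectors $H_t$ with $\|H_t\|\le h$ such that, for $R_t=r$,*

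$$\|\Phi_te_0\|^2\ge\tau_t^{1-c}\|e_0\|^2/C',\qquad t=0,1,\dots$$

*Proof* Lemma 2 in the Appendix provides a norm $N$ such that

$$\max\{\|\ell\|_Q\|z\|_{Q^{-1}}:\ Q\in\mathcal Q,\ \ell\in\partial N(z)\}=\mu N(z),\qquad z\ne0.\tag{8}$$

(i) Take a solution of Eq. 5 with $z_0=P_0v_0$ and $z_0^Tv_0=1$. Interpolate step $t$ by setting $Q=Q_t$, $v=v_{t+1}$, and

$$z(s)=z_t+sQv,\qquad E(s)=z(s)^Tv,\qquad 0\le s\le\lambda^t.$$

Then $E'=v^TQv>0$ and $E(0)=z_t^Tv_t+z_t^TM_tz_t\ge z_t^Tv_t$. When the steps are concatenated, $z$ is therefore continuous, $E$ can only jump upward, and $E\ge1$.

As in the usual proof of Buzano's inequality [17], consider the reflected vector $y=2(E/E')Qv-z$. Expanding the square gives $\|y\|_{Q^{-1}}=\|z\|_{Q^{-1}}$. For $\ell\in\partial N(z)$, Eq. 8 yields

$$2\frac E{E'}\,\ell^TQv=N(z)+\ell^Ty\le(1+\mu)N(z).$$

The function $s\mapsto N(z(s))$ is convex, with derivative $\ell^TQv$ almost everywhere. Thus $N(z)^2/E^{1+\mu}$ does not increase, either within a step or at a jump. By equivalence of norms, there is $D\lesssim1$ such that

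$$\|z\|^2\le DE^{1+\mu},\qquad\text{hence}\qquad \|v\|^2\ge\frac{E^2}{\|z\|^2}\ge\frac{E^{1-\mu}}D.\tag{9}$$

It follows that $(E^\mu)'\ge\mu q_{\min}/D$. The first $t$ steps have total length $\tau_t-1$, so

$$v_t^T\bar P_tv_t\ge\big[1+\mu q_{\min}(\tau_t-1)/D\big]^c\;v_t^T\Phi_tP_0\Phi_t^Tv_t,$$

where the last quadratic form equals 1 by Eq. 6. This inequality is homogeneous and $\Phi_t$ is invertible, so it holds for every vector $v_t$. This proves the first bound. The second follows from Eq. 4.

(ii) Let $\|e_0\|=1$, $v_0=e_0$, and $z_0=P_0e_0$. For a positive integer $J$ to be chosen later, put

$$t_k=Jk^2,\qquad\theta_k=k^{-2},\qquad\sigma_k=\tau_{t_k},\qquad k\ge1.$$

The implied constants below do not depend on $J$ or $\alpha$. By Eq. 4,

$$\frac{\sigma_{k+1}-\sigma_k}{\sigma_k}\le\frac{t_{k+1}-t_k}{t_k}\le\frac3k.\tag{10}$$

We take $H_t=0$ except at the times $t_k$, and we write

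$$N_k=N(z_{t_k}),\qquad E_k=z_{t_k}^Tv_{t_k},\qquad T_k=N_k^2/E_k.$$

Before $t_1$, choose $Q_t\in\mathcal Q$ arbitrarily. All eigenvalues of $\bar P_{t_1}$ are then of order $\sigma_1$, so $E_1\asymp T_1\asymp\sigma_1$.

*Construction.* At time $t_k$, let $z=z_{t_k}$ and choose $Q,\ell$ attaining the maximum in Eq. 8. The vector

$$d=\frac12\Big(z+\frac{\|z\|_{Q^{-1}}}{\|\ell\|_Q}Q\ell\Big)$$

satisfies

$$\|d\|_{Q^{-1}}^2=d^TQ^{-1}z,\qquad \ell^Td=\frac{1+\mu}2N_k.$$

The first identity gives $\|d\|_{Q^{-1}}\le\|z\|_{Q^{-1}}$, and the second gives $N(d)\ge N_k$. Hence $\|d\|_{Q^{-1}}\asymp N_k$. Define

$$v^+=(1+\theta_k)E_k\frac{Q^{-1}d}{\|d\|_{Q^{-1}}^2},\qquad u=v^+-v_{t_k}.$$

Since $u^Tz=\theta_kE_k>0$, we may define $H_{t_k}$ by Eq. 7. Use $Q_t=Q$ for $t_k\le t<t_{k+1}$. Then $v_t=v^+$ for $t_k<t\le t_{k+1}$, and

$$z_{t_{k+1}}=z+b_kd,\qquad b_k=\frac{(1+\theta_k)E_k(\sigma_{k+1}-\sigma_k)}{\|d\|_{Q^{-1}}^2}\asymp\frac{\sigma_{k+1}-\sigma_k}{T_k}.$$

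Taking inner products with $v^+$ and with $\ell$, we obtain

$$E_{k+1}=(1+\theta_k)(1+b_k)E_k,\qquad N_{k+1}\ge\Big(1+\frac{1+\mu}2b_k\Big)N_k.\tag{11}$$

*Growth.* As $\mu\ge1$, Eq. 11 implies $(1+\theta_k)T_{k+1}\ge T_k+b_kT_k$. Here $b_kT_k\asymp\sigma_{k+1}-\sigma_k$ and $\prod_k(1+\theta_k)<\infty$, so $T_k\gtrsim\sigma_k$. On the other hand, Eq. 6 gives $T_k\lesssim\|\bar P_{t_k}\|\lesssim\sigma_k$. Therefore $T_k\asymp\sigma_k$, and $b_k\lesssim1/k$ by Eq. 10.

Let $G_k=N_k^2/E_k^{1+\mu}=T_k/E_k^\mu$. From Eq. 11 and the bounds $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get

$$\log\frac{G_{k+1}}{G_k}\ge-\frac{(1+\mu)^2}4b_k^2-(1+\mu)\theta_k.$$

The right-hand side is summable, so $G_k\gtrsim G_1$. This means $E_k\lesssim\sigma_1(\sigma_k/\sigma_1)^c$. For $t_k<t\le t_{k+1}$ we conclude that

$$\|v_t\|^2\lesssim\frac{E_k^2}{N_k^2}\asymp\frac{E_k}{\sigma_k}\lesssim\Big(\frac{\sigma_k}{\sigma_1}\Big)^{c-1}.\tag{12}$$

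*Size of the regressors.* We also have $\|v_{t_k}\|^2\lesssim E_k/\sigma_k$. For $k=1$, both sides are of order 1. For $k\ge2$, use Eq. 12 together with $E_{k-1}\le E_k$ and $\sigma_k\le4\sigma_{k-1}$. By Eqs. 7 and 4,

$$\|H_{t_k}\|^2=\frac{r\lambda^{t_k}\|u\|^2}{\theta_kE_k}\lesssim\frac{rk^2\lambda^{t_k}}{\sigma_k}\le\frac rJ.$$

Choose $J$, independently of $\alpha$ and $e_0$, so that $\|H_{t_k}\|\le h$.

Finally, $v_t^T\Phi_te_0=1$ by Eq. 6. Hence Eqs. 10 and 12 give

$$\|\Phi_te_0\|^2\ge\|v_t\|^{-2}\gtrsim(\tau_t/\sigma_1)^{1-c},\qquad t>t_1.$$

The same bound holds for $t\le t_1$, where $\Phi_t=I$. Since $\sigma_1\le J+1$, the proof is complete. $\square$

When only the condition numbers of the matrices $Q_t$ are known, the upper bound holds with constant 1 in every dimension.

**Corollary 1** *Let $P_0=p_0I$, let $R_t>0$ and $\alpha\ge0$, and let each $Q_t>0$ have condition number at most $\kappa$. Then*

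$$\|\Phi_t\|^2\le\Big(\frac{\|P_t\|}{(1+\alpha)^tp_0}\Big)^{1-c_\kappa},\qquad c_\kappa=\frac{2\sqrt\kappa}{1+\kappa}.$$

*Proof* Kantorovich's inequality [18] states that $\|z\|_Q\|z\|_{Q^{-1}}\le\|z\|^2/c_\kappa$ for such matrices. The derivation of Eq. 9 therefore applies with the Euclidean norm as $N$, with $\mu=1/c_\kappa$, and with $D=\|z_0\|^2=p_0$. For $E=v_t^T\bar P_tv_t$ we have

$$\|v_t\|^2\ge E^{1-\mu}/p_0,\qquad \|v_t\|^2\ge E/\|\bar P_t\|.$$

Multiplying these inequalities, raised to the powers $c_\kappa$ and $1-c_\kappa$, eliminates $E$. The claim follows because $\|\Phi_t^Tv_t\|^2=\|v_0\|^2=1/p_0$. $\square$

These results may be compared with [2, Theorem 2]. In the linear part of the error, Corollary 1 replaces the factor $p_{\max}/p_{\min}$ by $(p_{\max}/p_0)^{1-c_\kappa}$, which is 1 for isotropic $Q_t$. Theorem 1 also identifies a benefit of inflation: it stops the worst-case growth of $\|\Phi_t\|$ at the level $\alpha^{-(1-c)/2}$.

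The first bound in Theorem 1(i) is sharp as well, by part (ii) and Eq. 4. For $\alpha=0$, linear models, and exact data, the Lyapunov function $e_t^TP_t^{-1}e_t$ thus decays like $t^{-c}$ in the worst case. With no measurements at all, it decays like $1/t$. If $c<1$, measurements can therefore slow the rate at which the filter forgets its initial estimate.

## 3 Values of the exponent and periodic sequences

### 3.1 The exponent and Hilbert's projective metric

Hilbert's projective distance between positive-definite matrices is

$$d_H(Q,Q')=\log\frac{\lambda_{\max}(Q^{-1}Q')}{\lambda_{\min}(Q^{-1}Q')}.$$

It vanishes exactly when $Q$ and $Q'$ are proportional. The diameter and the circumradius of $\mathcal Q$ are

$$\Delta=\max_{Q,Q'\in\mathcal Q}d_H(Q,Q'),\qquad \rho=\inf_{S>0}\max_{Q\in\mathcal Q}d_H(S,Q).$$

**Theorem 2** *Let $\mathcal Q$ be a compact set of symmetric positive-definite $n\times n$ matrices.*

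*(i) One has $\operatorname{sech}(\rho/2)\le c\le\operatorname{sech}(\Delta/4)$. In particular, $c=1$ if and only if all matrices in $\mathcal Q$ are proportional.*

*(ii) If $n\ge2$ and $\mathcal Q=\{Q:\epsilon I\le Q\le\kappa\epsilon I\}$, then $c=2\sqrt\kappa/(1+\kappa)$.*

*(iii) If $\mathcal Q$ has two elements, or if $n=2$, then $c=\operatorname{sech}(\Delta/4)$.*

*(iv) For $n=3$ there are three-element sets with $c<\operatorname{sech}(\Delta/4)$.*

*Proof* The numbers $\mu,\Delta,\rho$ are unchanged by a common congruence of the matrices and by rescaling any one of them. We use two tests.

(a) Let $F>0$ be continuously differentiable and positively homogeneous of degree one on $\mathbb R^n\setminus\{0\}$. If $\|\nabla F(z)\|_Q\|z\|_{Q^{-1}}\le\nu F(z)$ for all $z\ne0$ and $Q\in\mathcal Q$, then $\mu\le\nu$. Indeed, Eq. 3 gives $\dot F\le\nu F$ along the inclusion.

(b) For each $z\ne0$ there is $\ell$ with $\ell^Tz=1$ and $\|\ell\|_Q\|z\|_{Q^{-1}}\le\mu$ for all $Q\in\mathcal Q$. This follows from Eq. 8.

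(i) Given $S>0$, reduce to $S=I$ by congruence and apply (a) to $F(z)=\|z\|$. Kantorovich's inequality gives $\mu\le\max_Q\cosh(d_H(S,Q)/2)$. Hence $\mu\le\cosh(\rho/2)$.

If $\Delta=0$, then $\rho=0$ and $c=1$. Otherwise take $Q,Q'\in\mathcal Q$ at distance $\Delta=4s$. After simultaneous diagonalization and rescaling,

$$Q=\mathrm{diag}(\mathrm e^s,\mathrm e^{-s},\dots),\qquad Q'=Q^{-1},$$

with all diagonal entries in $[\mathrm e^{-s},\mathrm e^s]$. For $z=(1,1,0,\dots,0)^T/\sqrt2$, both $\|z\|_Q^2$ and $\|z\|_{Q^{-1}}^2$ equal $\cosh s$. If $\ell^Tz=1$, then

$$\tfrac12\big(\|\ell\|_Q^2+\|\ell\|_{Q'}^2\big)\ge(\ell_1^2+\ell_2^2)\cosh s\ge\cosh s.$$

By (b), $\mu\ge\cosh s$.

(ii) Here $\rho\le\log\kappa$ and $\Delta\ge2\log\kappa$, so the bounds in (i) coincide.

(iii) For two matrices, the normal form above shows that $\rho\le\Delta/2$, and (i) applies.

Now let $n=2$. We build $F$ by adapting the classical construction of Radon curves (see [19]). Put $u(\phi)=(\cos\phi,\sin\phi)^T$, and let $\vartheta_Q(\phi)$ be a continuous polar angle of $Q^{-1/2}u(\phi)$. Then $\vartheta_Q(\phi+\pi)=\vartheta_Q(\phi)+\pi$, and $\vartheta_Q'$ lies between two positive constants independent of $Q$.

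Define $\omega\in(0,\pi/2]$ by $\tan(\omega/2)=\mathrm e^{-\Delta/4}$, so that $\sin\omega=\operatorname{sech}(\Delta/4)$. Call a pair $(\phi,\psi)$ *admissible* if

$$\omega\le\vartheta_Q(\psi)-\vartheta_Q(\phi)\le\pi-\omega\quad\text{for all }Q\in\mathcal Q.$$

If $(\phi,\psi)$ is admissible, so is $(\psi,\phi+\pi)$. Admissibility is equivalent to $f(\phi)\le\psi\le g(\phi)$, where

$$f(\phi)=\max_Q\vartheta_Q^{-1}(\vartheta_Q(\phi)+\omega),\qquad g(\phi)=\min_Q\vartheta_Q^{-1}(\vartheta_Q(\phi)+\pi-\omega).$$

Both functions are increasing and bi-Lipschitz.

We check that $f\le g$; this is a form of Wielandt's inequality [18]. The map $(Q')^{-1/2}Q^{1/2}$ has singular-value ratio $k\le\mathrm e^{\Delta/2}$. Up to rotations, it acts on angles with derivative $k/(\cos^2\phi+k^2\sin^2\phi)$. This function is even, $\pi$-periodic, and nonincreasing on $[0,\pi/2]$. Its integral over an interval of length $\omega$ is therefore at most

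$$2\arctan(k\tan(\omega/2))\le2\arctan \mathrm e^{\Delta/4}=\pi-\omega,$$

which proves $f\le g$.

Let $\phi_0=f(0)\in(0,\pi)$. The pair $(\phi_0,\pi)$ is admissible, and a matrix attaining the maximum in $f(0)$ shows that $g(\phi_0)\le\pi$. Hence $g(\phi_0)=\pi$. It follows that

$$j(\phi)=\Big(1-\frac\phi{\phi_0}\Big)f(\phi)+\frac\phi{\phi_0}g(\phi)$$

is an increasing bi-Lipschitz map of $[0,\phi_0]$ onto $[\phi_0,\pi]$. Extend it to $[\phi_0,\pi]$ by $j(j(\phi))=\phi+\pi$, and then to $\mathbb R$ by $j(\phi+\pi)=j(\phi)+\pi$. The extension is continuous, and every pair $(\phi,j(\phi))$ is admissible.

The function $\theta(\phi)=j(\phi)-\phi\in(0,\pi)$ is $\pi$-periodic and satisfies $\theta(j(\phi))=\pi-\theta(\phi)$. Changing variables on $[\phi_0,\pi]$, we find

$$\int_0^\pi\cot\theta\,d\phi=\int_0^{\phi_0}(1-j')\cot\theta\,d\phi=-\big[\log\sin\theta\big]_0^{\phi_0}=0.$$

Consequently,

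$$F(s\,u(\phi))=s\exp\Big(-\int_0^\phi\cot\theta\Big),\qquad s>0,$$

is well defined and continuously differentiable.

At $z=s\,u(\phi)$, its gradient $\ell$ is a positive multiple of $u-u'\cot\theta$, so it is orthogonal to $u(j(\phi))$. Thus $Q^{1/2}\ell$ is orthogonal to $Q^{-1/2}u(j(\phi))$. Since $\ell^Tz=F(z)$, we obtain

$$\frac{F(z)}{\|\ell\|_Q\|z\|_{Q^{-1}}}=\sin\big(\vartheta_Q(j(\phi))-\vartheta_Q(\phi)\big)\ge\sin\omega.$$

Test (a) gives $\mu\le\cosh(\Delta/4)$, and (i) gives equality.

(iv) Let $z=(0,0,1)^T$, and let $y_1,y_2,y_3$ be unit vectors orthogonal to $z$ with zero sum. For $s>0$ put

$$Q_i=\exp\big(s(zy_i^T+y_iz^T)\big)=I+(\cosh s-1)(zz^T+y_iy_i^T)+(\sinh s)(zy_i^T+y_iz^T).$$

The mean of these matrices is diagonal with last entry $\cosh s$, and $\|z\|_{Q_i^{-1}}^2=\cosh s$. Test (b) gives $\mu\ge\cosh s$.

The extreme eigenvalues $\mathrm e^{\pm s}$ of $Q_i$ are simple, with eigenvectors $z\pm y_i$. Since $y_j\ne-y_i$, we have $\max_{x\ne0}x^TQ_jx/x^TQ_ix<\mathrm e^{2s}$ for all $i,j$. Hence $\Delta<4s$, and $\mu>\cosh(\Delta/4)$. $\square$

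### 3.2 Prescribed periodic sequences

In Theorem 1(ii), the matrices $Q_t$ are chosen together with the regressors. Divergence also occurs when the user fixes a periodic sequence in advance.

**Theorem 3** *Let $\alpha=0$, $P_0>0$, and $R_t=r>0$. Let $\{Q_t\}$ be a periodic sequence of symmetric positive-definite matrices.*

*(i) If the $Q_t$ are all proportional, then $\|\Phi_t\|$ is bounded uniformly over $t$ and over all regressors.*

*(ii) Otherwise, for every $h>0$ there are $\nu>0$ and row vectors $H_t$ with $\|H_t\|\le h$ such that $\inf_{t\ge1}t^{-\nu}\|\Phi_t\|>0$.*

*(iii) If $Q_t$ alternates between $\mathrm{diag}(\kappa,1)$ and $\mathrm{diag}(1,\kappa)$, with $\kappa>1$, then every $\nu\in(0,(1-c_\kappa)/2)$ is attained in this sense by some bounded regressors. No $\nu>(1-c_\kappa)/2$ is attained.*

*Proof* Part (i) and the last assertion of (iii) follow from Theorems 1 and 2. For the rest we use periodic correctors, as in homogenization [20]. Let $\langle\cdot\rangle$ denote the mean over a period.

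Suppose that a vector $z$, a periodic sequence of vectors $\{\omega_t\}$, and numbers $\Lambda>0$, $\nu\in(0,1)$ satisfy

$$\langle Q_t\omega_t\rangle=z,\qquad z^T\omega_t=\Lambda\ \text{ for all }t,\qquad g:=\Lambda-\langle\omega_t^TQ_t\omega_t\rangle-\frac{\nu\Lambda}{1-\nu}>0.\tag{13}$$

Such a sequence cannot be constant. We claim that the growth $t^\nu$ is attained by regressors with

$$\|H_t\|^2\le\frac{2r}g\max_s\|\omega_s-\omega_{s-1}\|^2.\tag{14}$$

Choose a periodic sequence $\{\chi_t\}$ with $\chi_{t+1}-\chi_t=Q_t\omega_t-z$, and put $a_t=(\omega_t-\omega_{t-1})^T\chi_t$. Summation by parts gives $\langle a_t\rangle=\Lambda-\langle\omega_t^TQ_t\omega_t\rangle$. Next choose a periodic sequence $\{\zeta_t\}$ with

$$z^T(\zeta_t-\zeta_{t-1})=(1-\nu)(\langle a_t\rangle-a_t).$$

Since $\langle Q_t\rangle$ is invertible, we can add a constant vector to $\zeta_t$ so that $Q_t\zeta_t+\nu(z/2+\chi_{t+1})$ has zero mean. This expression then equals $\psi_{t+1}-\psi_t$ for a periodic sequence $\{\psi_t\}$. For $t\ge1$ define

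$$z_t=\frac{t^{1-\nu}}{1-\nu}z+t^{-\nu}\chi_t+t^{-\nu-1}\psi_t,\qquad v_{t+1}=Q_t^{-1}(z_{t+1}-z_t).$$

Taylor expansion gives $v_{t+1}=t^{-\nu}\omega_t+t^{-\nu-1}\zeta_t+O(t^{-\nu-2})$. Hence $u_t=v_{t+1}-v_t$ satisfies

$$u_t=t^{-\nu}(\omega_t-\omega_{t-1})+t^{-\nu-1}(\zeta_t-\zeta_{t-1}-\nu\omega_{t-1})+O(t^{-\nu-2}).$$

As $z^T(\omega_t-\omega_{t-1})=0$, we obtain

$$t^{2\nu}u_t^Tz_t=a_t+\frac{z^T(\zeta_t-\zeta_{t-1})-\nu\Lambda}{1-\nu}+O(1/t)=g+O(1/t).$$

Let $t_0$ be a sufficiently large multiple of the period. For $t\ge t_0$, Eq. 7 defines regressors that satisfy Eq. 14 and for which $(z_t,v_t)$ solves Eq. 5. Moreover, $z_{t_0}^Tv_{t_0}>0$, so $z_{t_0}=P_0'v_{t_0}$ for some symmetric $P_0'>0$.

Move the origin of time to $t_0$. By Eq. 6, the filter started from $P_0'$ has $\|\Phi_t'\|\ge\|v_{t_0}\|/\|v_{t_0+t}\|$, which is at least a positive multiple of $t^\nu$. Lemma 1(iii) transfers this bound to $P_0$, and the claim is proved.

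For (ii), take non-proportional $Q_i,Q_j$ and a vector $z$ such that $Q_i^{-1}z$ and $Q_j^{-1}z$ are not parallel. The hyperplanes $Q_iz^\perp$ and $Q_jz^\perp$ are distinct, so they span $\mathbb R^n$. By adding vectors of $z^\perp$ to $z/\|z\|^2$ at these two phases, we obtain a periodic sequence $\{\delta_t\}$ with $z^T\delta_t=1$ and $\langle Q_t\delta_t\rangle=0$.

Set $\omega_t=\langle Q_t\rangle^{-1}z+\varepsilon\delta_t$. The first two conditions in Eq. 13 hold, and

$$g=\varepsilon-\varepsilon^2\langle\delta_t^TQ_t\delta_t\rangle-\frac{\nu\Lambda}{1-\nu}.$$

If first $\varepsilon>0$ and then $\nu>0$ are taken small, then $g\ge\varepsilon/2$. The bound in Eq. 14 is then $O(\varepsilon)$, so it can be made smaller than $h^2$.

For (iii), a rotation gives

$$Q_t=k\begin{pmatrix}1&\pm s\\ \pm s&1\end{pmatrix},\qquad k=\frac{\kappa+1}2,\qquad s=\frac{\kappa-1}{\kappa+1},$$

with alternating signs. Here $c=c_\kappa=\sqrt{1-s^2}$. Take $z=(k,0)^T$ and $\omega_t=c^{-1}(1,\mp(1-c)/s)^T$. Then $\langle Q_t\omega_t\rangle=z$, $\Lambda=k/c$, and $\omega_t^TQ_t\omega_t=2k/(1+c)$. The condition $g>0$ becomes $\nu<(1-c)/2$. $\square$

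With the regressors constructed in (ii) and (iii), the error on exact linear data is unbounded for every initial error outside a proper subspace.

## 4 Application to nonlinear least-squares problems

### 4.1 A guaranteed radius of convergence

We now impose a covariance bound, as in [2], and ask how close to the solution the algorithm must start.

**Assumption 2** There are $w^*\in\mathbb R^n$ and constants $L,r>0$, $\eta\ge0$, $p\ge1$ such that, for all $t$:

- (i) $\|y_t-\gamma(w^*,x_t)\|\le\eta$;
- (ii) the Jacobian of $\gamma(\cdot,x_t)$ is Lipschitz with constant $L$;
- (iii) $R_t\ge rI$ and $P_t\le pI$.

If $\eta=0$, the vector $w^*$ solves the least-squares problem at every time. Define

$$m=\min\{p,1/\alpha\},\qquad \beta=\frac{\min\{1/2,q_{\min}\}}m,\qquad \Theta=p^{-1/2}m^{c/2-1}.$$

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. There are $a,C>0$, depending only on $\mathcal Q,P_0,L,r$, such that if $\|e_0\|\le a\Theta$ and $\eta\le a/(pm)$, then the error $e_t=w^*-\hat w_t$ satisfies, for all $t$,*

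$$\|e_t\|^2\le Cm^{1-c}\min\Big\{1,\frac pm\Big(1-\frac\beta2\Big)^t\Big\}\|e_0\|^2+Cpm\,\eta^2.$$

*Proof* Denote the minimum in the statement by $g_t$. Considering the cases $m=p$ and $m=1/\alpha$, one checks that $\lambda-q_{\min}/p\le1-\beta$. Thus Lemma 3 in the Appendix applies with the factor $1-\beta$. We first prove that

$$\|\Phi_t\|^2\le C_1m^{1-c}g_t,\qquad C_1\lesssim1.\tag{15}$$

Let $t_0=\lceil m\rceil\le2m$. Then $\tau_{t_0}\asymp m$ and $(1-\beta/2)^{t_0}\ge1/2$. For $t\le t_0$, Eq. 15 follows from Theorem 1(i).

For $t\ge t_0$, use the first bound of Theorem 1(i) at time $t_0$, the inequality $P_{t_0}\ge\bar P_{t_0}$, and Lemma 3. They give

$$\|\Phi_t\|^2\lesssim pm^{-c}(1-\beta/2)^t.$$

This is Eq. 15 if $m=p$. If $m=1/\alpha$, combine it with the bound $\|\Phi_t\|^2\lesssim m^{1-c}$ from Theorem 1(i).

Next write $y_t-\gamma(\hat w_t,x_t)=H_te_t+\xi_t$, where $\|\xi_t\|\le\eta+L\|e_t\|^2/2$. Then $e_t=\Phi_te_0+f_t$, with $f_0=0$ and $f_{t+1}=A_tf_t-K_t\xi_t$. Lemma 3 yields

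$$\|f_t\|^2\le\frac pr\sum_{s<t}(1-\beta)^{t-s}\Big(2\eta^2+\frac{L^2}2\|e_s\|^4\Big).\tag{16}$$

Set

$$W_t=4C_1m^{1-c}g_t\|e_0\|^2+\frac{8p\eta^2}{r\beta}.$$

By hypothesis, both terms are at most a constant times $a^2/(pm)$. For small $a$, we therefore have $W_t\le r\beta/(4pL^2)$ for all $t$. Moreover,

$$W_s\le(1-\beta/2)^{s-t}W_t\quad(s\le t),\qquad \sum_{j\ge1}\Big(\frac{1-\beta}{1-\beta/2}\Big)^j\le\frac2\beta.$$

If $\|e_s\|^2\le W_s$ for all $s<t$, then Eq. 16 gives $\|f_t\|^2\le2p\eta^2/(r\beta)+W_t/4$. With Eq. 15, this implies

$$\|e_t\|^2\le2\|\Phi_te_0\|^2+2\|f_t\|^2\le W_t.$$

The theorem follows by induction. $\square$

The number of outputs is arbitrary and data may be repeated. Theorems 1(i) and 4 therefore cover the batch and iterated algorithms of [2], with each update counted as one step and the assumptions imposed on the stacked model.

### 4.2 Optimality of the radius

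Fix $L,h,r>0$ and consider the model with $n$ outputs

$$\gamma(w,x)=Bw+\frac L2\|w\|^2b,\qquad x=(B,b),\quad\|B\|\le h,\quad\|b\|\le1.\tag{17}$$

Its inputs range over a compact set, and its Jacobian $B+Lbw^T$ is Lipschitz with constant $L$. Take $w^*=0$, $y_t=0$, and $R_t=rI$.

**Theorem 5** *Let $\mathcal Q$ and $P_0$ be as in Assumption 1. There are $a',p_*>0$, depending only on $\mathcal Q,P_0,L,h,r$, with the following property. For every $p\ge p_*$, $\alpha\in[0,1]$, and initial error with $\|e_0\|\ge a'\Theta$, there are inputs for Eq. 17 and matrices $Q_t\in\mathcal Q$ such that:*

- *Assumption 2 holds with $\eta=0$, and $\|H_t\|\le h$ for all $t$;*
- *$w^*$ is the unique least-squares solution for all large $t$;*
- *$\|e_t\|$ tends to infinity exponentially.*

*Proof* By Eq. 4, there is $C_2\ge1$ such that $\|P_t\|\le C_2(t+1)$ whenever $t\le1/\alpha$. Put

$$t_*=\Big\lfloor\frac m{2C_2}\Big\rfloor,\qquad \sigma^2=\frac{4r(1+q_{\max})}{pm}.$$

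Choose $p_*\ge\max\{2C_2,4q_{\max}\}$ so large that $3\sigma\le h$ for all $p\ge p_*$ and $m\ge1$.

For $t<t_*$, take $b=0$ and use the sequences from Theorem 1(ii), placing the regressor in the first row of $B$ and zeros elsewhere. Then $P_t\le pI$ for $t\le t_*$. As $\tau_{t_*}\asymp m$, the norm $\|e_{t_*}\|$ is at least a positive constant times

$$m^{(1-c)/2}a'\Theta=a'(pm)^{-1/2}.$$

For large $a'$, we therefore have $\|\hat w_{t_*}\|\ge4\sigma/L$.

For $t\ge t_*$, take any $Q_t\in\mathcal Q$ and

$$b=\frac{4\sigma\hat w_t}{L\|\hat w_t\|^2},\qquad B=\sigma I-4\sigma\frac{\hat w_t\hat w_t^T}{\|\hat w_t\|^2}.$$

These inputs are admissible as long as $\|\hat w_t\|\ge4\sigma/L$. They give $H_t=\sigma I$ and $\gamma(\hat w_t,x_t)=-\sigma\hat w_t$, so

$$\hat w_{t+1}=\big[I+\sigma^2P_t(\sigma^2P_t+rI)^{-1}\big]\hat w_t.$$

The matrix in brackets is symmetric. Its eigenvalues exceed a fixed number greater than 1, because $P_t\ge\min\{q_{\min},\lambda_{\min}(P_0)\}I$. Hence the inputs remain admissible and $\|e_t\|$ grows exponentially.

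To verify the covariance bound, let $s=1-\lambda+q_{\max}/p$. Then $s\le3/4$ and $4s\le\sigma^2p/r$. If $P_t\le pI$, it follows that

$$\lambda\|P_{t+1}\|\le\frac p{1+4s}+q_{\max}\le p(1-s)+q_{\max}=\lambda p.$$

Finally, for $t\ge t_*$ the zeros of $\gamma(\cdot,x_t)$ are $0$ and $3\hat w_t/2$. Two consecutive inputs therefore have $w^*=0$ as their only common zero. $\square$

For large $p$, Theorems 4 and 5 show that the worst-case radius of convergence is of order $\Theta$. The usual Lyapunov argument uses Lemma 3 alone. It replaces $m^{1-c}$ by $p$ in Eq. 15 and gives only the order $p^{-1}m^{-1/2}$. For the ordinary EKF this is $p^{-3/2}$, whereas the true order is $p^{-(3-c)/2}$. For the algorithm of [2], the true order is $\max\{1/p,\sqrt{\alpha/p}\}$.

Unlike [2, Theorem 2], Theorem 4 is local and measures the error from a fixed $w^*$. In exchange, it does not need the spectral condition on the linearization error in [2, Assumption 6].

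## 5 Conclusions

Changes in the shape of the process-noise matrix can destabilize a Kalman-type least-squares algorithm, even on exact linear data. For matrices in a compact positive-definite set, one exponent determines the worst-case amplification of the initial error. Under a covariance bound, the same exponent determines the worst-case radius of convergence for models with a Lipschitz Jacobian. The choice $Q_t=\epsilon I$ in [2] has the best possible exponent, which it shares only with families of proportional matrices.

Two questions remain open. We have no closed formula for the exponent of a general set when $n\ge3$. The exact growth rate for a prescribed periodic sequence of non-proportional matrices has been found here only for the alternating pair of Theorem 3(iii).

## Appendix

The following facts are standard or are direct consequences of known results. Assumption 1 is in force throughout.

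**Lemma 1** *Let $(z_t,v_t)$ solve Eq. 5.*

*(i) The sequence $z_t^Tv_t$ is nondecreasing, and $z_t-\bar P_tv_t=\Phi_t(z_0-P_0v_0)$.*

*(ii) If $z_0=P_0v_0$, then Eq. 6 holds.*

*(iii) Let $\Phi_t'$ be obtained from $P_0'>0$ with the same $H_t,R_t,Q_t$. Then $\|\Phi_t'\|\le C\|\Phi_t\|$, where $C$ depends only on $P_0$ and $P_0'$.*

*Proof* (i) The increment of $z_t^Tv_t$ is $z_t^TM_tz_t+\lambda^tv_{t+1}^TQ_tv_{t+1}\ge0$. Since $I-A_t\bar P_tM_t=A_t$, we have

$$z_{t+1}-\bar P_{t+1}v_{t+1}=z_t-A_t\bar P_t(v_t+M_tz_t)=A_t(z_t-\bar P_tv_t).$$

(ii) Part (i) gives $z_t=\bar P_tv_t$. Hence $v_{t+1}=(I+M_t\bar P_t)v_t$, that is, $v_t=A_t^Tv_{t+1}$.

(iii) Fix $t$ and a vector $e$, and solve Eq. 5 backward from $z_t=\Phi_t'e$, $v_t=0$. Applying (i) to both filters, we obtain

$$e=z_0-P_0'v_0,\qquad \Phi_t'e=\Phi_t(z_0-P_0v_0),\qquad z_0^Tv_0\le0.$$

Thus $\|z_0\|^2_{(P_0')^{-1}}+\|v_0\|_{P_0'}^2\le\|e\|^2_{(P_0')^{-1}}$, which implies $\|z_0-P_0v_0\|\le C\|e\|$. $\square$

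**Lemma 2** *There is a norm $N$ on $\mathbb R^n$, depending only on $\mathcal Q$, that satisfies Eq. 8.*

*Proof* We use Barabanov's theorem [13] (see also [14]). It concerns a compact convex set $\mathcal U$ of real matrices with no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. If $\mu$ is the maximal exponential growth rate of $\dot z\in\mathcal Uz$, the theorem provides a norm $N$ such that every solution satisfies $N(z(s))\le\mathrm e^{\mu s}N(z(0))$ for $s\ge0$. Moreover, from every initial point there is a solution for which equality holds for all $s\ge0$.

Our set $\mathcal U$ contains a neighborhood of the zero matrix, so the theorem applies. Differentiating along $\mathrm e^{sU}z$ at $s=0$ gives $\ell^TUz\le\mu N(z)$ for all $U\in\mathcal U$ and $\ell\in\partial N(z)$.

Now take a solution from $z$ for which equality holds. By compactness and convexity, $(z(s)-z)/s$ has a limit point $Uz$, with $U\in\mathcal U$, as $s\downarrow0$. The directional derivative of $N$ at $z$ along $Uz$ is then $\mu N(z)$. It also equals $\max_{\ell\in\partial N(z)}\ell^TUz$. Equation 3 completes the proof. $\square$

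**Lemma 3** *If $P_{t+1}\le pI$, then for all vectors $f$ and $\xi$,*

$$\|A_tf-K_t\xi\|_{P_{t+1}^{-1}}^2\le\Big(\lambda-\frac{q_{\min}}p\Big)\Big(\|f\|_{P_t^{-1}}^2+\|\xi\|_{R_t^{-1}}^2\Big).$$

*Proof* The Joseph form of the covariance update gives

$$S:=A_tP_tA_t^T+K_tR_tK_t^T=\lambda P_{t+1}-Q_t\le(\lambda-q_{\min}/p)P_{t+1}.$$

By the Cauchy–Schwarz inequality, every vector $u$ satisfies

$$\big[u^T(A_tf-K_t\xi)\big]^2\le u^TSu\,\Big(\|f\|_{P_t^{-1}}^2+\|\xi\|_{R_t^{-1}}^2\Big).$$

It remains to maximize over $u$ with $u^TP_{t+1}u=1$. $\square$
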